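# Recovering Test Labels from Exact Accuracy Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

A benchmark that reports the exact accuracy of every submission gradually gives away its hidden labels. With a fixed number of classes, order $n/\log n$ submissions recover all $n$ labels. It has not been known how many are saved when a fraction $D$ of the labels may be wrong. The standard attack recovers a subset of the labels and guesses the rest, which saves a fraction of order $D$. The standard lower bound uses Fano's inequality, which leaves room for a saving of order $D\log(1/D)$.

We show that the optimal number of adaptive queries is $(2+o(1))R(D)\,n/\log n$, where $R$ is a rate–distortion function for additive measurements. At every nontrivial error rate, $R$ lies strictly between the curves suggested by the attack and by Fano's inequality. For $m$ equally likely classes, each permitted error saves $(1+o(1))\log\big(m\log(m/D)\big)$ nats as $m/D\to\infty$. For two classes the saving is therefore $D\log\log(1/D)$ per label to leading order, while nonadaptive queries save at most $D\log\log\log(1/D)$. The proofs exploit the fact that an additive query can be evaluated on arrays that are not labelings.

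## 1 Introduction

Test sets are reused many times, and each reported score reveals something about their labels. An analyst who combines the scores can build a classifier that performs well on the test set without having learned anything about the population [1]. A basic measure of a benchmark's lifetime is therefore $k(n,D)$, the number of exact accuracy queries needed to bring the error on $n$ test labels down to $D$.

The case $D=0$ is classical. With two classes it is the coin-weighing problem of Erdős and Rényi [2], and $(2+o(1))n/\log_2 n$ queries suffice [3, 4]. With more classes it is the game of Mastermind [5, 6].

Feldman, Frostig and Hardt [7] studied partial recovery as a model of overfitting. They proved a description-length bound on the attainable accuracy, and gave an attack that reconstructs a subset of the labels. Acharya and Suresh [8] matched that bound up to logarithmic factors using nonadaptive queries. Scarlett and Cevher [9] gave Fano-type bounds for approximate recovery in the related pooled data problem.

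These results do not locate the trade-off at a constant error rate, because all such rates are reached within constant multiples of $n/\log n$ queries. For uniform binary labels, the known arguments give
$$
\big(\log 2-h(D)-o(1)\big)\frac{n}{\log n}\;\le\; k(n,D)\;\le\;\big((1-2D)\log 2+o(1)\big)\frac{2n}{\log n},
$$
where $h$ is the binary entropy. Apart from the factor of two, the bounds have different shapes, and each shape has a precedent. The curve on the left is attained by unrestricted encoders [10]. The straight line on the right is optimal for encoders that are linear modulo two, by a theorem of Ancheta [11]. Accuracy queries are linear over the integers and may be adaptive, so neither precedent applies.

### 1.1 Our contributions

We show that neither shape is correct. First, for every label distribution,
$$
k(n,D)=(2+o(1))\,R(D)\,\frac{n}{\log n},
$$
where $R(D)$ is the least entropy per label of the answers received by a finite strategy with error at most $D$ (Theorem 1). The main results concern the function $R$.

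At every nontrivial error rate, $R$ lies strictly above Shannon's rate–distortion function and strictly below the straight line (Theorem 2). Thus Fano's inequality never gives the right constant, and reconstructing a subset is never optimal.

We then determine how much an error is worth (Theorem 3). For $m$ equally likely classes, as $m/D\to\infty$,
$$
R(D)=\log m-(1+o(1))\,D\,\log\Big(m\log\frac mD\Big). \tag{1}
$$
Fano's inequality has $\log(m/D)$ in place of the last logarithm. Formula (1) covers high accuracy with any number of classes, and many classes with any accuracy. With two classes, nonadaptive queries obtain only a vanishing fraction of this saving as $D\to0$ (Theorem 4). We do not obtain a closed form for $R$ when $m$ and $D$ are both fixed.

Section 2.1 gives the setting, and Sections 2.2–2.4 state the results. Section 3 works through a binary example, and Section 4 discusses what remains open. The proofs are in the appendix.

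## 2 Theory

### 2.1 Setting

Logarithms are natural. The labels $X_1,\dots,X_n$ are i.i.d. from a distribution $\pi$ with full support on $[m]$, where $m\ge2$. Put
$$
\omega=\frac{\max_y\pi(y)}{\min_y\pi(y)},\qquad D_{\max}=1-\max_y\pi(y).
$$
An *accuracy query* is a labeling $q\in[m]^n$. Its answer is the number of positions with $q_i=X_i$. A *strategy* asks queries adaptively and then outputs a labeling $c$. Its *error* is the expected fraction of positions with $c_i\ne X_i$.

Let $k(n,D)$ be the smallest query budget for which some strategy has error at most $D$. For uniform $\pi$, this is also the budget required against a worst-case labeling [8].

The *transcript* $T$ is the list of answers. Strategies may be randomized. Their coins are public: every entropy of $T$, and every quantity conditioned on $T$, is also conditioned on the coins. Hence
$$
H(T)=nH(\pi)-H(X\mid T).
$$

A *comparison query* returns the difference between the scores of two labelings. It can be confined to a block of positions by making the labelings agree elsewhere. Define
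$$
R(D)=\inf\frac{H(T)}{n},
$$
where the infimum is over all $n$ and all strategies that use finitely many comparison queries and have error at most $D$.

Running independent copies of a strategy on disjoint blocks preserves its error and its entropy per label. Two strategies can therefore be brought to a common length and mixed, so $R$ is convex. Also $R(0)=H(\pi)$ and $R(D_{\max})=0$.

Our entropy bounds hold for a wider class. An *additive query* has answer $\sum_i q_i(X_i)$, where the $q_i$ are arbitrary maps from $[m]$ into an abelian group. This includes accuracies, comparisons, histograms of subsets, weighted losses and parities.

### 2.2 Limit result

An accuracy score has $n+1$ possible values. However, an observer who sees a small random sample of the labels can predict it to within about $\sqrt n$, even if the query was chosen adaptively. Each query therefore carries at most about $\frac12\log n$ nats. Conversely, this rate is attained by running a finite strategy on many blocks and pooling the answers.

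**Theorem 1.** *For fixed $\pi$ and $0<D<D_{\max}$,*
$$
\lim_{n\to\infty}\frac{k(n,D)\log n}{2n}=R(D).
$$

### 2.3 Separation from Fano's bound

Identify a labeling $x$ with the array $\sum_i e_{i,x_i}\in\mathbb Z^{n\times m}$, where the $e_{i,y}$ are the standard basis arrays. Every additive query extends to a homomorphism on $\mathbb Z^{n\times m}$.

Fix the coins. A possible transcript $\tau$ determines the queries that were asked, and we collect them into one homomorphism $A_\tau$. Define the *leaf*
$$
\mathcal L_\tau=\{z\in\mathbb Z^{n\times m}:A_\tau z=\tau\}.
$$
The labelings in $\mathcal L_\tau$ are exactly those with transcript $\tau$. Leaves also contain arrays that are not labelings, and they must remain disjoint there. This limits how many labelings can lie near a typical leaf.

**Lemma 1.** *Distinct leaves of an additive strategy are disjoint. If a random labeling $Y$ and a random integer array $V$ satisfy $Y+V\in\mathcal L_T$, then*
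$$
H(Y\mid T)\le H(X\mid T)+H(V)+(\log\omega)\,\mathbf E\,d(X,Y),
$$
*where $d$ is the Hamming distance.*

Disjointness also limits the evidence that different observers can hold about one label.

**Lemma 2.** *Fix an additive strategy, a position $i$, labels $y,y'$, and a partition $S_1,\dots,S_r$ of the other positions. Let $L_j$ be the likelihood ratio of $X_i=y$ against $X_i=y'$ for an observer who sees $T$ and the labels outside $S_j\cup\{i\}$. Then*
$$
\mathbf E[L_1\cdots L_r\mid X_i=y']\le1.
$$

Let $R_{\rm Sh}(D)$ be the minimum of $I(X_1;c_1)$ over joint laws with $X_1\sim\pi$ and $\Pr[c_1\ne X_1]\le D$. For uniform labels it equals Fano's bound, $\log m-h(D)-D\log(m-1)$.

If a strategy approached $R_{\rm Sh}$, the labels would be nearly independent given $T$. All $r$ observers would then hold nearly the same likelihood ratio. That ratio would exceed one with positive probability, which contradicts Lemma 2 for large $r$.

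**Theorem 2.** *For every $\pi$ and $0<D<D_{\max}$,*
$$
R_{\rm Sh}(D)<R(D)<\Big(1-\frac{D}{D_{\max}}\Big)H(\pi).
$$
*The first inequality remains strict if the infimum defining $R$ is taken over all additive strategies.*

### 2.4 The value of an error

If much uncertainty remains per error, the errors can be placed in many ways without changing the transcript. We can then find many nearly disjoint placements and add them together. This produces a large family of labelings near the same leaf, which Lemma 1 restricts.

To find the placements we use the spread method from work on sunflowers and thresholds [12, 13, 14]. A nonempty family of sets is *$\kappa$-spread* if every set $F$ is contained in at most a $\kappa^{-|F|}$ fraction of its members. A *$p$-random set* contains each element independently with probability $p$. The next lemma is a truncated form of the known spread lemma, and our proof follows Park and Pham [14].

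**Lemma 3.** *Let $\mathcal G$ be a $\kappa$-spread family of $s$-element subsets of a finite set. Let $K\ge1$ be an integer, and let $W$ be $p$-random with $p=64K/\kappa\le1$. With probability at least $2/3$, some $G\in\mathcal G$ has $|G\setminus W|\le2^{-K}s$.*

We now state the main theorem.

**Theorem 3.** *Put $Q=m\log(m/D)$. For all $m\ge2$, all $\pi$ and all $0<D<D_{\max}$,*
$$
H(\pi)-R(D)=D\Big[\log Q+O\big(\log(2\omega\log Q)\big)\Big],
$$
*with an absolute implied constant. The upper bound also applies to $H(X\mid T)/n$ for every additive strategy with error at most $D$.*

For every fixed label distribution, the saving is thus $(1+o(1))D\log\log(1/D)$ as $D\to0$. Adaptivity is needed to obtain it.

**Theorem 4.** *Let $m=2$, fix $\pi$, and define $k_{\rm na}(n,D)$ like $k(n,D)$ but with nonadaptive queries. As $D\to0$,*
$$
\liminf_{n\to\infty}\frac{k_{\rm na}(n,D)\log n}{2n}\ge H(\pi)-(1+o(1))\,D\log\log\log\frac1D .
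$$
*In particular, adaptivity strictly lowers the leading constant at every sufficiently small $D>0$.*

## 3 Example

Take uniform binary labels in blocks of length $L\ge3$. One comparison reveals the two class counts in a block. If exactly one label differs from the others, stop and predict the majority throughout the block. Otherwise recover the block completely.

The strategy stops early with probability $2L\,2^{-L}$. It then makes one error and leaves $\log L$ nats undetermined. So its error is $D=2^{1-L}$, and it saves $D\log L$ nats per label. By Theorem 3, this saving is asymptotically optimal as $L\to\infty$.

The table gives savings relative to the cost $2n/\log_2n$ of full recovery.

| $D$ | Recover a subset: $2D$ | Block strategy: $D\log_2L$ | Fano's limit: $h(D)/\log2$ |
|---|---|---|---|
| $1/32$ | 6.25% | 8.08% | 20.1% |
| $1/128$ | 1.56% | 2.34% | 6.59% |
| $1/1024$ | 0.195% | 0.338% | 1.12% |

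An error can be hidden among $L$ positions, but only on an event whose probability is exponentially small in $L$. This is the source of the second logarithm.

## 4 Discussion

Description-length arguments treat a score as an arbitrary message. Theorems 2 and 3 show that this loses a constant factor at every nontrivial accuracy, and that it misjudges the order of the saving near perfect accuracy. The cause is additivity, so the same entropy bounds apply to any metric that sums a loss over the test points.

Several questions remain. The definition of $R$ gives upper bounds that converge to it, but we have no rate of convergence. The constants in Theorem 3 are too large to be useful at moderate $D$. For nonadaptive binary queries, the saving lies between order $D$ and order $D\log\log\log(1/D)$. Finally, Theorem 1 takes $n\to\infty$ with $m$ and $D$ fixed, and its decoder is not computationally efficient.

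## 5 Appendix

### 5.1 Proof of Theorem 1

*Lower bound.* Consider a strategy with $k$ accuracy queries and error at most $D$. Let $S\subseteq[n]$ be $\delta$-random and independent of everything else. Let $\hat T_t$ be $1/\delta$ times the number of matches of the $t$th query inside $S$. It is determined by $S$, $X_S$, the coins and the earlier answers.

Given $X$ and the coins, the $t$th query is fixed, so $\mathbf E(T_t-\hat T_t)^2\le n/\delta$. An integer variable with second moment $\sigma^2$ has entropy at most $\frac12\log(2\pi e(\sigma^2+1/12))$. Applying this to $T_t-\lfloor\hat T_t\rfloor$ gives
$$
H(T)\le H(X_S\mid S)+\sum_{t}H(T_t\mid T_{<t},S,X_S)\le\delta n\log m+\frac k2\Big(\log\frac n\delta+O(1)\Big).
$$
With $\delta=1/\log n$,
$$
H(T)\le o(n)+(1+o(1))\,\frac k2\log n. \tag{2}
$$

To simulate the strategy with comparisons, first learn the class counts by comparing the constant labelings. Then compare each query with a constant labeling. The new transcript is a function of $T$ and the class counts, so $nR(D)\le H(T)+m\log(n+1)$. Together with (2), this proves the lower bound.

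*Upper bound.* We use random weighings, in the manner of [2, 9]. Fix a comparison strategy on $b$ labels with error $D'<D$ and transcript $T$. We may assume that its coins take finitely many values, since deterministic strategies on $b$ labels realize finitely many pairs of error and entropy. The strategy is then a finite forest of decision trees.

Run independent copies on $B=\lfloor n/b\rfloor$ blocks, processing each node after its parent. For a node $a$, let $h_a$ be the probability of reaching $a$ times the conditional entropy of the answer there. Then $\sum_a h_a=H(T)$.

Let $z\in\mathbb Z^B$ list the answers at $a$, with zero for the blocks that do not reach $a$. After one baseline query, any subset sum of $z$ costs one accuracy query: switch the selected blocks from the second labeling of the comparison to the first.

Fix $\epsilon>0$. By the law of large numbers, $z$ lies with probability $1-o(1)$ in a list of at most $e^{B(h_a+\epsilon)}$ vectors, determined by which blocks reach $a$. Ask for the sums over
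$$
k_a=\big\lceil2B(h_a+2\epsilon)/\log B\big\rceil
$$
independent uniformly random subsets. There are two kinds of wrong candidate.

- A candidate that differs from $z$ in at least $B/\log^2B$ entries agrees with a random sum with probability $O(\log B/\sqrt B)$. This is the Littlewood–Offord bound [15]: a random subset sum of $\ell$ nonzero reals takes any given value with probability $O(\ell^{-1/2})$. The expected number of such candidates that survive is at most $e^{-\epsilon B+o(B)}$.
- There are $\exp(O(B\log\log B/\log^2B))$ closer candidates. Each survives with probability at most $2^{-k_a}\le2^{-4\epsilon B/\log B}$.

So every node is decoded correctly with probability $1-o(1)$, and the overall error is at most $D'+o(1)$. Summing the $k_a$ and letting $\epsilon\to0$ gives
$$
\limsup_n \frac{k(n,D)\log n}{2n}\le \frac{H(T)}b.
$$
Take the infimum over strategies and let $D'\uparrow D$. The convex function $R$ is continuous at $D$. $\Box$

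### 5.2 Proofs of the lemmas

**Proof of Lemma 1.** Fix the coins. Neither of two distinct complete transcripts is a prefix of the other. At their first difference they give different answers to the same query, so their leaves are disjoint.

It follows that $(Y,V)$ and the coins determine $T$. Hence $H(T)+H(Y\mid T)\le H(Y)+H(V)$. Moreover,
$$
H(Y)\le\mathbf E\sum_i\log\frac1{\pi(Y_i)}\le nH(\pi)+(\log\omega)\,\mathbf E\,d(X,Y).
$$
Substitute $H(T)=nH(\pi)-H(X\mid T)$. $\Box$

**Proof of Lemma 2.** Fix the coins and put $\Delta=e_{i,y}-e_{i,y'}$. Let $f_{\tau,j}$ be the probability mass function of $A_\tau\sum_{l\in S_j}e_{l,X_l}$ under the prior, with $\tau$ held fixed.

Condition on $X_i=y'$. Consider the event that $T=\tau$ and that these $r$ partial sums equal $w_1,\dots,w_r$. Its probability is $\prod_jf_{\tau,j}(w_j)$ if
$$
w_1+\dots+w_r+A_\tau e_{i,y'}=\tau,
$$
and zero otherwise. On this event, $L_j=f_{\tau,j}(w_j-A_\tau\Delta)/f_{\tau,j}(w_j)$. Summing over the $w$ that satisfy the displayed constraint,
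$$
\mathbf E\Big[\prod_jL_j\Bigm|X_i=y'\Big]\le\sum_\tau\sum_w\prod_jf_{\tau,j}(w_j-A_\tau\Delta)=\sum_\tau\Pr[X+r\Delta\in\mathcal L_\tau\mid X_i=y'].
$$
The last sum is at most one because the leaves are disjoint. $\Box$

**Proof of Lemma 3.** Put $\theta=64/\kappa$. We may assume that $W$ contains the union of $K$ independent $\theta$-random sets $W^1,\dots,W^K$. Let $\mathcal H_0=\mathcal G$ and $s_j=\lfloor s/2^j\rfloor$.

In round $j$, assign to each $F\in\mathcal H_{j-1}$ a *fragment*. This is a smallest set of the form $F'\setminus W^j$ with $F'\in\mathcal H_{j-1}$ and $F'\subseteq F\cup W^j$. It is a subset of $F$. Keep the fragments of size at most $s_{j-1}/2$ as $\mathcal H_j$, and discard the others. Members of $\mathcal H_j$ have size at most $s_j$.

Let $\Phi$ be a fragment and $Z=W^j\cup\Phi$. Some member of $\mathcal H_{j-1}$ lies inside $Z$, and by minimality every such member contains $\Phi$. So $Z$ leaves at most $2^{s_{j-1}}$ possibilities for $\Phi$. Also
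$$
\Pr[W^j=Z\setminus\Phi]\le\theta^{-|\Phi|}\Pr[W^j=Z].
$$
Summing over $Z$ and $\Phi$, the distinct fragments discarded in round $j$ satisfy
$$
\mathbf E\sum_\Phi\kappa^{-|\Phi|}\le2^{s_{j-1}}64^{-s_{j-1}/2}=4^{-s_{j-1}}.
$$
Nothing is discarded when $s_{j-1}=0$, and the positive $s_j$ are distinct. The expected total over all rounds is therefore at most $1/3$.

If $\mathcal H_K$ is empty, every member of $\mathcal G$ contains a discarded fragment. Spreadness then forces the total to be at least one, which has probability at most $1/3$. Otherwise a member of $\mathcal H_K$ has the form $G\setminus(W^1\cup\dots\cup W^K)$ with $G\in\mathcal G$, and has size at most $2^{-K}s$. $\Box$

### 5.3 Proof of Theorem 2

Suppose that a sequence of additive strategies has error at most $D$ and $\limsup H(T)/n\le R_{\rm Sh}(D)$. Let $\iota$ be a uniformly random position, and let $\nu(\cdot\mid a)$ be the law of $X_\iota$ given $c_\iota=a$. Then
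$$
0\le\frac1n\,\mathbf E\,{\rm KL}\Big(P_{X\mid T}\,\Big\|\,\prod_i\nu(\cdot\mid c_i)\Big)=\frac{H(T)}n-I(X_\iota;c_\iota)\longrightarrow0, \tag{3}
$$
because $I(X_\iota;c_\iota)\ge R_{\rm Sh}(D)$. Along a subsequence, the channel from $X_\iota$ to $c_\iota$ therefore converges to a channel $\mu$ that attains $R_{\rm Sh}(D)$.

The convex function $R_{\rm Sh}$ has a finite subgradient $-\lambda\le0$ at $D$. So $\mu$ minimizes mutual information plus $\lambda$ times the error. Let $\bar\mu$ be its output law. By the Gibbs variational principle,
$$
\mu(a\mid y)\propto\bar\mu(a)\,e^{-\lambda\mathbf 1\{a\ne y\}}.
$$
In particular, $\mu(a\mid y)>0$ whenever $\bar\mu(a)>0$. Since $D<D_{\max}$, the output is not independent of the input. Hence there are $a,y,y'$ with
$$
\mu(a\mid y')>0,\qquad \gamma:=\frac{\mu(a\mid y)}{\mu(a\mid y')}>1.
$$

Hide position $\iota$ and a $p$-random set of the other positions. Let $\varepsilon(p)$ be the expected divergence from $\nu(\cdot\mid c_\iota)$ of the posterior of $X_\iota$, given $\iota$, $T$ and the visible labels. Apply the chain rule in a uniformly random order, as in the area theorem [16]. It shows that the quantity in (3) equals $\int_0^1\varepsilon(p)\,dp$. By convexity of the divergence, $\varepsilon$ is nonincreasing. So $\varepsilon(1/r)\to0$ for every fixed $r$.

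Assign the positions other than $\iota$ independently and uniformly to $S_1,\dots,S_r$. By Pinsker's inequality, the posterior of each observer in Lemma 2 approaches $\nu(\cdot\mid c_\iota)$ in probability. On the event $\{X_\iota=y',\,c_\iota=a\}$, each $L_j$ therefore tends to $\gamma$ in probability. Lemma 2 and Fatou's lemma give
$$
\mu(a\mid y')\,\gamma^r\le1,
$$
which is false for large $r$. This proves the first inequality.

For the second, Theorem 3, whose proof below does not use Theorem 2, gives $(H(\pi)-R(D))/D\to\infty$ as $D\to0$. So $R$ lies strictly below the chord joining its endpoints at some point. By convexity, it does so at every interior point. $\Box$

### 5.4 Proof of Theorem 3

**Lower bound on the saving.** Let label $1$ be a most likely label. Put $\mathcal Y=\{2\}$ if $m=2$, and $\mathcal Y=\{3,\dots,m\}$ otherwise. Then $\beta:=\pi(\mathcal Y)\ge1/(3\omega)$, and $\pi$ conditioned on $\mathcal Y$ has entropy at least $\log(m/(3\omega))$.

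Suppose first that $D\le\beta$. Let $L\ge1$ be the largest integer with $\pi(1)^{L-1}\beta\ge D$. On a block of length $L$, compare the constant labelings $1$ and $2$.

One value of the answer occurs exactly when $L-1$ labels equal $1$ and the remaining label lies in $\mathcal Y$. That value is $L-2$ if $m=2$, and $L-1$ otherwise. On this answer, stop and output all ones. On every other answer, recover the block.

The error of this strategy is $\pi(1)^{L-1}\beta$, and each error leaves at least $\log(Lm/(3\omega))$ nats undetermined. Mixing it with full recovery gives
$$
H(\pi)-R(D)\ge D\log\frac{Lm}{3\omega}.
$$
By maximality, $m^{-L}\beta<D$. Hence $\log(m/D)\le L\,(2\log m+\log(3\omega))$, and the claimed bound follows.

If $D>\beta$, mix full recovery with the strategy that asks nothing. The saving is at least $DH(\pi)\ge D\log(m/\omega)$. This suffices because $\log(m/D)\le\log(3\omega m)$.

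**Upper bound on the saving.** Fix an additive strategy with error at most $D$, and put
$$
\Lambda=\log\frac{6\omega m^2}{D},\qquad K=\lceil\log_2(8\Lambda)\rceil,\qquad\eta=2^{-K}\le\frac1{8\Lambda}.
$$
Fano's inequality gives the preliminary bound $H(X\mid T)\le\Lambda Dn$. We also use two elementary facts.

(a) A random multiset from a universe of size at most $3nm^2$, with expected size $M$, has entropy at most $\Lambda M+Dn$. To see this, bound the entropy by the cross-entropy against independent geometric multiplicities with ratio $e^{-\Lambda}$.

(b) Suppose that $W\subseteq[n]$ contains each position independently with probability at most $1/(e\omega)$, and that $U\subseteq W$ is a random subset. Then $H(U)\ge I(U;W)\ge(1+\log\omega)\,\mathbf E|U|$. Indeed, given $U$, the set $W$ is confined to an event of prior probability at most $(e\omega)^{-|U|}$.

*Step 1: spread families of errors.* The *error set* of a labeling $x$ is $\{(i,x_i):x_i\ne c_i\}$. Let $u$ be the size of the error set of $X$, so that $\mathbf Eu\le Dn$. Let $\mathcal F$ be the family of error sets of size $u$ of labelings with transcript $T$. Then
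$$
H(X\mid T)\le\log(n+1)+\mathbf E\log|\mathcal F|.
$$

Let $\mathcal F_C$ consist of the members of $\mathcal F$ that contain $C$. For integers $t\ge0$, define
$$
g(t)=\max_{C:\,\mathcal F_C\ne\emptyset}\big[\log|\mathcal F_C|-t(u-|C|)\big].
$$
Choose a maximizer $C_t$, and put
$$
s_t=u-|C_t|,\qquad \mathcal G_t=\{F\setminus C_t:F\in\mathcal F_{C_t}\}.
$$
By maximality, $\mathcal G_t$ is an $e^t$-spread family of $s_t$-element sets.

We have $g(0)=\log|\mathcal F|$ and $g(t)-g(t+1)\le s_t$. Also $g(t)=0$ for $t\ge\log(nm)$, since $|\mathcal F_C|\le(nm)^{u-|C|}$. Therefore
$$
H(X\mid T)\le\log(n+1)+\sum_{t\ge0}\mathbf Es_t,\qquad \mathbf Es_t\le Dn. \tag{4}
$$

For a set $F$ of pairs, put $v(F)=\sum_{(i,y)\in F}(e_{i,y}-e_{i,c_i})$. For every $G\in\mathcal G_t$, the array $c+v(C_t)+v(G)$ lies in $\mathcal L_T$. Consequently,
$$
A_T\,v(G)\text{ is the same for all }G\in\mathcal G_t. \tag{5}
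$$

*Step 2: adding many error sets.* Put $\kappa_0=64e\omega mK$. Fix $t$ with $r:=\lfloor e^t/\kappa_0\rfloor\ge1$, and let $p=64Ke^{-t}$.

Construct $W_1,\dots,W_r\subseteq[n]\times[m]$, independently of $X$ and the coins, as follows. Each position independently receives at most one owner $j\in[r]$, each owner having probability $1-(1-p)^m$. At that position, the owner's set receives a $p$-random subset of $[m]$ conditioned to be nonempty.

Each $W_j$ is then $p$-random, and different $W_j$ use different positions. A position has an owner with probability at most $rmp\le1/(e\omega)$.

Let $J$ be the set of $j$ for which some $G_j\in\mathcal G_t$ has $|G_j\setminus W_j|\le\eta s_t$, and fix such a $G_j$ for each $j\in J$. By Lemma 3, $\Pr[j\in J\mid T,u]\ge2/3$. Choose any $G_0\in\mathcal G_t$, and set
$$
Y=c+\sum_{j\in J}v(G_j\cap W_j),
$$
$$
V=v(C_t)+(1-|J|)\,v(G_0)+\sum_{j\in J}v(G_j\setminus W_j).
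$$
The array $Y$ is a labeling, because each position is changed at most once. By (5),
$$
Y+V=c+v(C_t)+v(G_0)+\sum_{j\in J}\big(v(G_j)-v(G_0)\big)\in\mathcal L_T.
$$

*Step 3: comparing entropies.* Let $U$ be the set of positions where $Y$ differs from $c$. Then
$$
\mathbf E|U|\ge\tfrac23(1-\eta)\,r\,\mathbf Es_t\ge\tfrac12r\,\mathbf Es_t.
$$
Every position in $U$ has an owner, and $U$ is determined by $Y$ and $c$. Applying (b) conditionally on $T$ gives $H(Y\mid T)\ge(1+\log\omega)\,\mathbf E|U|$. Since $d(X,Y)\le u+|U|$, Lemma 1 yields
$$
\mathbf E|U|\le H(X\mid T)+H(V)+Dn\log\omega.
$$

The array $V$ is determined by $|J|$ and a multiset of triples $(i,c_i,y)$, each marked with the term of $V$ that it comes from. The multiset has size at most $u+\eta rs_t$. By (a),
$$
H(V)\le\log(r+1)+\Lambda\,(Dn+\eta r\,\mathbf Es_t)+Dn.
$$
Combine the last three displays with $H(X\mid T)\le\Lambda Dn$ and $\eta\Lambda\le1/8$. The result is
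$$
\mathbf Es_t\le\frac{16\Lambda Dn+4\log(r+1)}{r}. \tag{6}
$$

*Step 4: summing over $t$.* Let $t_0=\lceil\log(\kappa_0\Lambda)\rceil$. For $t\ge t_0$ we have $r\ge\Lambda e^{t-t_0}/2$, so by (6) these terms contribute $O(Dn+1)$ to (4). The earlier terms contribute at most $t_0Dn$. Hence
$$
H(X\mid T)\le Dn\big[\log(\omega m\Lambda K)+O(1)\big]+O(\log(n+1)).
$$
Apply this to many independent copies of the strategy to remove the last term. Finally,
$$
\log(\omega m\Lambda K)\le\log Q+O\big(\log(2\omega\log Q)\big).\qquad\Box
$$

### 5.5 Proof of Theorem 4

For a nonadaptive strategy, $A_\tau$ does not depend on $\tau$. Error sets found in one leaf can therefore be used in every other leaf.

Keep $\Lambda$, $K$ and $\eta$ as above. Let $\tilde X$ be an independent copy of $X$, run with the same coins. Define $\tilde c$, $\mathcal G_t$, $s_t$ and $v$ from $\tilde X$. Then (4) and (5) still hold. Since there are two labels, we identify an error set with its set of positions.

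Put $\kappa_1=256e\omega^2K$. Fix $t$ with $r:=\lfloor e^t/\kappa_1\rfloor\ge1$, and let $p=64Ke^{-t}$.

Given $\tilde X$, and independently of $X$, give each position independently at most one of the $2r$ tags $(j,+)$ and $(j,-)$, $j\in[r]$. At position $i$, each positive tag has probability $p/\pi(\tilde c_i)$, and each negative tag has probability $p/(1-\pi(\tilde c_i))$. The total probability is at most $4rp\omega\le1/(e\omega)$. Define
$$
W_j^+=\{i:\ i\text{ has tag }(j,+),\ X_i=\tilde c_i\},\qquad
W_j^-=\{i:\ i\text{ has tag }(j,-),\ X_i\ne\tilde c_i\}.
$$
These sets are disjoint, and each is $p$-random given $\tilde X$ and the coins.

Let $J$ contain those $j$ for which there are $G_j^\pm\in\mathcal G_t$ with $|G_j^\pm\setminus W_j^\pm|\le\eta s_t$ for both signs. By Lemma 3, each $j$ belongs to $J$ with conditional probability at least $1/3$. Set
$$
Y=X+\sum_{j\in J}\big[v(G_j^+\cap W_j^+)-v(G_j^-\cap W_j^-)\big],
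$$
$$
V=\sum_{j\in J}\big[v(G_j^+\setminus W_j^+)-v(G_j^-\setminus W_j^-)\big].
$$
Then $Y$ is a labeling, and $Y+V\in\mathcal L_T$ by (5).

Let $U$ be the set of positions where $Y$ differs from $X$. It consists of tagged positions, and $\mathbf E|U|\ge\frac12r\,\mathbf Es_t$. Applying (b) conditionally on $X$, $\tilde X$ and the coins gives $H(Y\mid T)\ge(1+\log\omega)\,\mathbf E|U|$. By (a), $H(V)\le2\eta\Lambda r\,\mathbf Es_t+Dn$.

Write $H(X\mid T)=\xi Dn$. Lemma 1 now gives
$$
\mathbf Es_t\le\frac{4(\xi+1)Dn}{r}.
$$
Split the sum in (4) at $t_0=\lceil\log(\kappa_1(\xi+1))\rceil$. For all sufficiently large $n$, depending on $D$,
$$
\xi\le\log K+\log(\xi+1)+O(\log(2\omega)).
$$
As $D\to0$ we have $K=\Theta(\log\log(1/D))$, so $\xi\le(1+o(1))\log\log\log(1/D)$. Substituting $H(T)=n\big(H(\pi)-\xi D\big)$ into (2) proves the stated bound. The strict advantage of adaptivity follows from Theorems 1 and 3. $\Box$
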